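# Tight Bounds on the Complexity of Approximating Non-Chaotic Iterates by Sigmoidal Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a sigmoidal neural network must be to approximate the $n$-th iterate of a non-chaotic map with small constant error. For almost every analytic perturbation of a logistic map with an attracting cycle of period two, the answer is $\Theta(n^{1/4})$ nodes, with no restriction on depth or weights. For period $p=2,4,8,\dots$ in the period-doubling cascade, $\Theta(n^{1-1/p})$ parameters and $\Theta(n^{1/2-1/(2p)})$ nodes are necessary and sufficient if the weights are at most doubly exponential in $n^{1/p}$. Counting oscillations gives at best a logarithmic bound for these functions. We measure instead the information held in the positions of the oscillations.

## 1 Introduction

Iterates of chaotic maps are the standard examples of functions that are hard for neural networks. Schmitt [16] showed that sigmoidal networks of any depth need $\Omega(n^{1/4})$ nodes to approximate the $n$-th iterate of $4x(1-x)$ with error $O(2^{-n})$. His proof uses the fact that the orbits of this map realize every binary sequence. Khovanskiĭ's estimates [9] raise the bound to $\Omega(n^{1/2})$, since a network with $m$ nodes crosses a level at most $2^{O(m^2)}$ times (see also [2]). Telgarsky [18], Chatziafratis et al. [5], and Bu et al. [4] obtained depth-width trade-offs for iterates, again from exponentially many oscillations.

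What happens if the factor $4$ is lowered until the chaos disappears? Below the Feigenbaum parameter $3.5699\ldots$ every orbit of $rx(1-x)$ converges to a cycle. Sanford and Chatziafratis [15] studied this regime. For symmetric unimodal maps of largest period $2^k$ they showed that the oscillations grow only polynomially, and that $O((4n)^{k+1}/\varepsilon)$ rectified linear units approximate the $n$-th iterate with error $\varepsilon$. A deep network of size $O(\log n)$ can oscillate this often, so counting oscillations cannot prove more than a logarithmic lower bound. One might therefore expect such iterates to be easy.

In this paper we show that they typically require size polynomial in $n$, and we find the exponent. Take a logistic map in the period-doubling cascade with an attracting cycle of period $p\ge2$, and add a small random entire function. The resulting map $f$ is fixed once and for all. For $p=2$, almost surely $\Theta(n^{1/4})$ nodes are necessary and sufficient to approximate $f^n$ with small constant error. Thus the exponent that Schmitt derived from chaos is the exact exponent for a typical map with period two. For general $p$ the number of parameters needed is $\Theta(n^{1-1/p})$, so each period doubling halves the distance of the exponent from $1$. For $p\ge4$ this lower bound assumes weights of size at most $2^{2^{n^{1/p}}}$. For arbitrary weights we obtain $\Omega(n^{1/3-1/(6p)})$ nodes. We know of no earlier superlogarithmic bound, at unrestricted depth and constant error, for iterates of an analytic interval map with finitely many periodic points.

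Both bounds come from one observation. The graph of $f^n$ is nearly a step function, with jumps on the countable set $E$ of points that are not attracted to the cycle. An approximation with constant error must locate $E$ with precision $2^{-\Theta(n)}$. We show that at this precision an analytic function has $\Theta(n^{1-1/p})$ degrees of freedom on $E$. For the lower bound we compare this number with the estimates of Karpinski and Macintyre [8] and Warren [20]. Such estimates were applied to approximation in [16, 20, 21]. For the upper bound we skip long stretches of an orbit in one step, as Braverman [3] did for parabolic points. We also use the polynomial evaluation scheme of Paterson and Stockmeyer [14] and the median device of Lu et al. [11].

The next section defines the networks and the maps and describes the set $E$. The lower bounds follow, then the upper bounds. We close with some open questions.

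## 2 Sigmoidal Neural Networks and Simple Maps

We use the model of [16]. A *sigmoidal neural network* is a directed acyclic graph with a weight on each edge and a threshold at each *computation node*, that is, each node other than an input. A computation node applies $\sigma(u)=1/(1+e^{-u})$ to its *net input*, the weighted sum of its predecessors minus its threshold. The output node returns its net input. The weights and thresholds are the *parameters*. A network with one input, $m$ computation nodes, and $l$ parameters satisfies $m\le l\le 2m^2$. Errors are measured in the supremum norm on $I=[0,1]$.

We need four known results.

* **Dichotomies** ([8]; see [1, Theorem 8.13]). An architecture with $m$ computation nodes and $l$ parameters, with its output thresholded, induces at most $2^{O((lm)^2)}s^{l}$ dichotomies on a set of $s\ge l$ inputs.
* **Sign vectors** ([20, 7]). A list of $s\ge l$ polynomials of degree at most $\Delta$ in $l$ real variables takes at most $(8e\Delta s/l)^l$ sign vectors in $\{-1,0,1\}^s$.
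* **Bernstein's theorem** ([19, Theorem 8.2]). Let a function be holomorphic and bounded by $M$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\varrho>1$. Then a polynomial of degree $\Delta$ approximates it on $[-1,1]$ within $2M\varrho^{-\Delta}/(\varrho-1)$.
* **Local coordinates** ([13, Theorems 8.2 and 9.1]). Let $q$ be a fixed point of a nonconstant real analytic map $g$, with $\lambda=g'(q)\ne\pm1$. There is a real analytic $\phi$ with $\phi(q)=0$, $\phi'(q)=1$, and $\phi\circ g=G\circ\phi$ near $q$. Here $G(z)=\lambda z$ if $\lambda\neq0$, and $G(z)=cz^v$ with $v\ge2$ otherwise.

The *multiplier* of a cycle of $f$ of period $t$ is the derivative of $f^t$ on the cycle. The cycle is *attracting* if its multiplier has modulus less than $1$, and *repelling* if the modulus exceeds $1$. We call a real analytic map $f:I\to I$ with $f(0)=f(1)=0$ *simple* if it has finitely many cycles, each attracting or repelling, and the orbit of every critical point converges to an attracting cycle.

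Let $E$ be the set of points whose orbits do not converge to an attracting cycle, and let $d(x)$ be the distance from $x$ to $E$. The set $E$ is compact, contains no critical point, and satisfies $f^{-1}(E)=E$. Put $E^{(0)}=E$, and let $E^{(i+1)}$ be the set of accumulation points of $E^{(i)}$. The points of $E^{(i)}\setminus E^{(i+1)}$ have *rank* $i$. The map has *rank* $k$ if $E^{(k)}\ne\emptyset=E^{(k+1)}$. At each point of $E$ the map $f$ is a local homeomorphism of $I$, so it preserves ranks.

By Coppel's theorem [6], all orbits of a continuous interval map without a cycle of period two converge. Applied to an iterate that fixes all periodic points, it shows that each point of $E$ converges to a repelling cycle and hence lands on it. So each point of $E$ has a neighborhood on which $|(f^t)'|>2$ for some $t$. Compactness and $\min_E|f'|>0$ give $\min_E|(f^t)'|\to\infty$. We can therefore fix an iterate $g=f^N$ with the following properties: $|g'|>2$ on $E$, every periodic point is fixed by $g$ with nonnegative multiplier, and the attracting multipliers are less than $1/2$. Put $L=\max_I|g'|$.

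Recall the period-doubling cascade [12]. There are parameters $r_0=1<r_1=3<r_2=1+\sqrt6<\cdots$ such that, for $r_k<r<r_{k+1}$, the cycles of $rx(1-x)$ are $\{0\}$ and one further cycle of each period $1,2,4,\dots,2^k$. The last of these is attracting and attracts the critical point. All others are repelling.

**Lemma 1** *Let $r_k<r<r_{k+1}$. Every analytic $f:I\to I$ with $f(0)=f(1)=0$ that is sufficiently close to $rx(1-x)$ in the $C^2$ norm is simple of rank $k$.*

**Proof.** Let $p=2^k$. The $2p$-th iterate of the logistic map has derivative different from $1$ at each fixed point. So $f^{2p}$ has exactly one fixed point near each of them and no others, and periods and types are unchanged. In particular $f$ has no cycle of period $2p$, and by Sharkovsky's theorem [12] all its periods divide $p$. Its single critical point $c$ is still attracted. Hence $f$ is simple.

We show by induction on $k$ that a simple unimodal map with this list of cycles has rank $k$, and that the point $0$ has rank $k$. Interior points of $I$ that lie in $E$ are mapped to interior points. For $k=0$ this gives $E=\{0,1\}$.

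Let $k\ge1$. Since there is a cycle of period two, $f(c)>c$, and the nonzero fixed point $q$ exceeds $c$. Let $q'<c$ be its other preimage, and put $J=[q',q]$. Then $f^2(J)\subseteq J$. Otherwise the images of both $[q',c]$ and $[c,q]$ under $f^2$ would cover $J$, giving infinitely many cycles. A cycle that avoids $J$ lies in $[0,q')$, where $f$ increases, so it is $\{0\}$. Cycles of period at least two alternate between $J$ and $f(J)$.

After the affine change sending $q$ to $0$ and $q'$ to $1$, the map $f^2|_J$ thus satisfies the hypothesis for $k-1$. As $f$ exchanges the two sides of $q$, this point has rank $k-1$ in $E$. No point of $E\cap(0,1)$ has larger rank, because each lands on a cycle that meets $J$. The successive preimages of $q$ under the increasing branch converge to $0$. So $0$ and $1$ have rank $k$. □

From now on $f$ is simple of rank $k$, and

$$p=2^k,\qquad \alpha=1-1/p .$$

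The next lemma says that the iterates are flat away from $E$ and steep on $E$.

**Lemma 2** *For all sufficiently large $A$ and all $t\ge0$:*

(a) $|(f^t)'(x)|\le A\,2^{-t/A}d(x)^{-A}$ *for $x\notin E$;*

(b) $|f^t(J)|\ge A^{-1}\min(1,2^{t/A}|J|)$ *for every interval $J\subseteq I$ that meets $E$;*

(c) $d(g(x))\ge d(x)/A$ *for $x\in I$.*

**Proof.** Choose $0<\rho<1/2$ such that $|g'|\ge2$ wherever $d\le\rho$. Suppose $d(x)\le\rho/L$. Let $\xi\in E$ be nearest to $x$, and put $U=I\cap[\xi-\rho,\xi+\rho]$. Each end of $U$ is at distance $\rho$ from $\xi$ or is mapped to $0$. So $g(U)$ contains all points of $I$ within $2\rho$ of $g(\xi)$. Among them is a point of $E$ nearest to $g(x)$, which therefore equals $g(\xi')$ for some $\xi'\in E\cap U$. Hence

$$d(g(x))\ge2|x-\xi'|\ge2d(x).$$

On the compact set $K=\{d\ge\rho/L\}$ the function $d\circ g$ is bounded away from zero. This proves (c).

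It also follows that any $x\notin E$ enters $K$ after $u\le\log_2(1/d(x))$ steps of $g$. A bounded number of further steps carries $K$ into invariant neighborhoods of the attracting fixed points on which $|g'|\le1/2$. So $|(g^t)'(x)|=O(2^{-t}(2L)^u)$, which is (a) for $g$.

If $J$ meets $E$, then so does $g(J)$, and $|g(J)|\ge2\min(|J|,\rho)$. Induction gives (b) for $g$. Both statements pass to $f$, since $f,\dots,f^{N}$ have bounded derivatives. □

The exponent $\alpha$ has its origin in the following lemma.

**Lemma 3** *For all sufficiently large $A$ and all real $s\ge1$:*

(a) *$E$ is covered by at most $As^k$ intervals of length $2^{-s}$;*

(b) *some monic polynomial of degree at most $As^\alpha$, with all zeros in $I$, has modulus at most $2^{-s}$ on $E$;*

(c) *$E$ contains $\lceil s^\alpha\rceil$ points such that, for each of them, the product of its distances to the others is at least $2^{-As}$.*

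**Proof.** Put $\alpha_i=1-2^{-i}$. By induction on $i$ we prove (a) and (b), with exponents $i$ and $\alpha_i$, for every compact subset of $E$ whose points have rank at most $i$. We prove (c), with exponent $\alpha_i$, inside every neighborhood of a point of rank $i$. The constants may depend on the set. The case $i=0$ concerns finite sets and is clear. Distances in $I$ are at most $1$, so (a) and (b) pass to finite unions. By compactness it suffices to treat a small neighborhood of a point $\xi$ of rank $i\ge1$.

Let $g^u(\xi)=q$ be a repelling fixed point, with multiplier $\lambda>2$. Let $\phi$ be the local coordinate at $q$ composed with $g^u$. For small $\kappa$, let $U\subseteq I$ be the interval around $\xi$ on which $|\phi|\le\kappa$, and define $h:U\to U$ by $\phi\circ h=\phi/\lambda$. Since $g^{u+1}\circ h=g^u$, the map $h$ preserves $E$, its complement, and ranks. We choose $\kappa$ so small that $0<h'\le1/2$ on $U$ and all other points of $E\cap U$ have rank less than $i$. Then

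$$E\cap U=\{\xi\}\cup\bigcup_{j\ge0}h^j(Y),\qquad Y=\{x\in E\cap U:|\phi(x)|\ge\kappa/\lambda\},$$

and the induction hypothesis applies to $Y$. Put $\nu=\lceil s^{2^{-i}}\rceil$, so that

$$s/\nu\le s^{\alpha_i}\le\nu s^{\alpha_{i-1}}\le2s^{\alpha_i},\qquad \nu^2s^{\alpha_{i-1}}\le4s. \tag{1}$$

(a) Each $h^j(Y)$ with $j<s$ needs $O(s^{i-1})$ intervals. One more interval covers the rest.

(b) Take the polynomial for $Y$ and move each zero to the nearest point of $U$. This does not increase its modulus on $Y$. Let $Q_j$ be the monic polynomial whose zeros are the images of these zeros under $h^j$. As $h$ contracts, $|Q_j|\le2^{-s}$ on $h^j(Y)$. The sets $h^j(Y)$ with $j\ge\nu$ lie within $2^{-\nu}$ of $\xi$. Hence

$$(x-\xi)^{\lceil s/\nu\rceil}\prod_{0\le j<\nu}Q_j(x)$$

has modulus at most $2^{-s}$ on $E\cap U$. By (1) its degree is $O(s^{\alpha_i})$.

(c) Choose a point of rank $i-1$ in the interior of $U$, and a neighborhood $Z\subseteq U$ of it on which $|\phi|$ varies by a factor less than $2$. Let $S\subseteq Z$ be the set of $\lceil s^{\alpha_{i-1}}\rceil$ points given by induction. Since $\lambda>2$, the copies $h^j(S)$ with $0\le j<\nu$ are at mutual distance at least $2^{-O(\nu)}$. Within a copy, distances are at least $2^{-O(\nu)}$ times those in $S$. So in the union of the copies, every product of distances is at least

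$$2^{-O(\nu^2|S|)}\,2^{-O(s)}=2^{-O(s)} .$$

By (1) the union has at least $s^{\alpha_i}$ points. Discarding surplus points does not decrease the products. □

## 3 Lower Bounds on Network Size

We first outline the argument. If the $n$-th iterates of two maps are close, then their sets $E$ are exponentially close, and so each map almost preserves the set $E$ of the other. For a random map this imposes about $n^\alpha$ essentially independent conditions, each of probability $2^{-\Omega(n)}$. A single network can therefore serve only a fraction $2^{-\Omega(n^{1+\alpha})}$ of all maps. It remains to count the essentially different small networks.

Fix $k\ge1$ and $r\in(r_k,r_{k+1})$. For $a\in[-1,1]^{\mathbb N}$ define

$$f_a(x)=x(1-x)\Bigl(r+\delta\sum_{j\ge0}a_j\frac{x^j}{j!}\Bigr).$$

Here $\delta>0$ is any number so small that, by Lemma 1, every $f_a$ is simple of rank $k$. We write $E_a$ for its set $E$. The $a_j$ are independent and uniformly distributed.

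**Theorem 4** *For almost every $a$ there is an $\varepsilon>0$ such that sigmoidal neural networks approximating $f_a^n$ with error at most $\varepsilon$ satisfy the following bounds for all large $n$.*

(i) *They have $\Omega(n^{1/3-1/(6p)})$ computation nodes.*

(ii) *If their weights have modulus at most $B=2^{2^{n^{1/p}}}$, they have $\Omega(n^{1-1/p})$ parameters and $\Omega(n^{1/2-1/(2p)})$ computation nodes.*

**Proof.** For an integer $A\ge2$, let $\mathcal A$ be the set of $a$ for which $|f_a'|\le A$ and Lemmas 2 and 3 hold with this $A$. Every $a$ lies in one of these countably many sets, so we may fix $A$. Probabilities below are outer probabilities, constants depend only on $A$, $k$, and $\delta$, and $n$ is large. Put

$$\varepsilon=1/(16A),\qquad\eta=2^{-n/(2A^2)} .$$

We prove the theorem for error $\varepsilon/2$. Call $a,b\in\mathcal A$ *close* if $\|f_a^n-f_b^n\|_\infty\le4\varepsilon$.

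*Close maps have nearly the same set $E$.* Let $a$ and $b$ be close, and suppose that some $\xi\in E_a$ is at distance more than $2\eta$ from $E_b$. Take an interval $J\subseteq I$ of length $\eta$ containing $\xi$. Lemma 2 gives

$$|f_a^n(J)|\ge1/A=16\varepsilon,\qquad |f_b^n(J)|\le A2^{-n/A}\eta^{-A}=A2^{-n/(2A)}<8\varepsilon .$$

This is impossible, because the two lengths differ by at most $8\varepsilon$. By symmetry, each of $E_a$ and $E_b$ lies within $2\eta$ of the other. Since $f_b(E_b)\subseteq E_b$ and $|f_b'|\le A$, we obtain

$$f_b(E_a)\subseteq T_a, \tag{2}$$

where $T_a$ is the closed $4A\eta$-neighborhood of $E_a$. By Lemma 3(a), the measure of $T_a$ is at most $An^k(8A+1)\eta\le\eta^{1/2}$.

*Closeness is improbable.* Fix $a\in\mathcal A$ and apply Lemma 3(c) to $E_a$ with $s=n/(24A^3)$. Discard the smallest and the largest point. This leaves $D=\lceil s^\alpha\rceil-2$ points $\xi_1,\dots,\xi_D$, each at distance at least $2^{-As}$ from $0$ and from $1$. For fixed $b_D,b_{D+1},\dots$, the map

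$$(b_0,\dots,b_{D-1})\mapsto(f_b(\xi_1),\dots,f_b(\xi_D))$$

is affine. By Vandermonde's formula its determinant has modulus

$$\delta^D\prod_i\xi_i(1-\xi_i)\prod_{j<D}\frac1{j!}\prod_{i<j}|\xi_i-\xi_j|\ \ge\ \Bigl(\frac{\delta\,2^{-3As}}{D!}\Bigr)^D=\Bigl(\frac{\delta\,\eta^{1/4}}{D!}\Bigr)^D .$$

If $b$ is close to $a$, then by (2) the image point lies in $T_a^D$. As $\log D!=o(n)$, there is a constant $\gamma>0$ such that

$$\Pr_b[\,b\text{ is close to }a\,]\le\bigl(\eta^{1/4}D!/\delta\bigr)^D\le2^{-2\gamma n^{1+\alpha}}. \tag{3}$$

*Reduction to counting.* Let $X_n$ be the set of pairs $(x,y)$ in which $x\in I$ is a multiple of $\varepsilon A^{-n}$ and $y\in[-1,2]$ is a multiple of $\varepsilon$. It has $2^{\Theta(n)}$ elements. A function $F$ induces a dichotomy on $X_n$ by the condition $F(x)\ge y$.

Suppose that two functions induce the same dichotomy and approximate $f_a^n$ and $f_b^n$ within $\varepsilon$, where $a,b\in\mathcal A$. Then $|f_a^n-f_b^n|\le3\varepsilon$ at the grid points. Both iterates have Lipschitz constant $A^n$, so $a$ and $b$ are close.

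Now let $\mathcal F_n$ be a class that induces at most $2^{\gamma n^{1+\alpha}}$ dichotomies on $X_n$. By (3), the probability that $a\in\mathcal A$ and $f_a^n$ is within $\varepsilon$ of a member of $\mathcal F_n$ is at most $2^{-\gamma n^{1+\alpha}}$. By the Borel–Cantelli lemma, almost surely this happens for only finitely many $n$.

*Proof of (i).* Every network with at most $m$ computation nodes is an instance of the complete acyclic architecture on $m$ nodes. Feed $y$ to its output node as a second input. The bound of Karpinski and Macintyre allows $2^{O(m^6+m^2n)}$ dichotomies on $X_n$. Take $m=\lfloor cn^{(1+\alpha)/6}\rfloor$ with $c<1$. Since $\alpha\ge1/2$, both terms in the exponent are at most $c^2n^{1+\alpha}$. For small $c$ these networks thus form a class $\mathcal F_n$ as above. Finally, $(1+\alpha)/6=1/3-1/(6p)$.

*Proof of (ii).* Consider networks with $m\le l\le cn^\alpha$ and weights bounded by $B$. Put $\tau=n\ln(1+B)+\ln(2/\varepsilon)$. We have $|\sigma|\le1$ on the strip $|\operatorname{Im}u|\le\pi/2$. By Bernstein's theorem, $\sigma$ is within $e^{-\tau}$ of a function $\tilde\sigma$ that is $0$ below $-\tau$, is $1$ above $\tau$, and is a polynomial of degree $\Delta=O(\tau^2)$ in between. Note that $\log\Delta=O(n^{1/p})$.

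Replace $\sigma$ by $\tilde\sigma$. The value of a node changes by at most $e^{-\tau}$ plus $B$ times the sum of the earlier changes. So the output changes by at most $(1+B)^me^{-\tau}\le\varepsilon/2$. Let $\mathcal F_n$ consist of the modified networks.

Fix an architecture, a point of $X_n$, and one of the three pieces of $\tilde\sigma$ at each node. Then all net inputs are polynomials of degree at most $(\Delta+1)^m$ in the parameters. Compare them with $\pm\tau$, and compare the output with $y$. Over all points and choices of pieces this gives at most $2m3^m|X_n|$ polynomials, whose signs determine the dichotomy. By Warren's bound there are at most

$$2^{O(l(n+mn^{1/p}))}=2^{O(ln)}$$

dichotomies. The number of architectures is $2^{O(l\log l)}$. For small $c$ the total is at most $2^{\gamma n^{1+\alpha}}$, which proves the bound on the parameters. The bound on the nodes follows from $l\le2m^2$. □

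## 4 Upper Bounds on Network Size

The construction rests on two facts. First, an orbit of $g$ spends all but a bounded number of steps near fixed points, and each such stay can be skipped in a local coordinate. So only a bounded number of analytic functions have to be evaluated. Second, these evaluations need exponential precision only near $E$, where Lemma 3(b) supplies it with degree $O(n^\alpha)$.

Fix an integer $A$ as in Lemmas 2 and 3, let $n$ be large, and put

$$\zeta=2^{-n^\alpha},\qquad w(x)=d(x)^A+L^{-n}.$$

For $x,x'\in I$ write $x'\approx x$ if $|x'-x|=O(\zeta w(x))$. Such errors are harmless:

$$x'\approx x\quad\Longrightarrow\quad g^t(x')=g^t(x)+O(\zeta)\quad\text{for }0\le t\le n. \tag{4}$$

Indeed, if $d(x)^A\le L^{-n}$, this follows from the Lipschitz constant $L^n$. Otherwise $|x'-x|=O(\zeta d(x)^A)\le d(x)/2$, and Lemma 2(a) applies between $x$ and $x'$.

**Lemma 5** *Let $k\ge1$. Let $H$ and $\chi$ be analytic on a compact interval $K\subseteq I$, with $\chi'\ne0$. There is a polynomial $P$ of degree $O(n^\alpha)$ such that $|P(\chi(x))-H(x)|\le\zeta w(x)$ on $K$.*

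**Proof.** Lemma 3(b) gives a monic $Q$ of degree $D=O(n^\alpha)$ with $|Q|\le L^{-n}$ on $E$. Its zeros lie in $I$, so $|Q'|\le D$ on $I$. Hence

$$|Q(x)|^A\le(D\,d(x)+L^{-n})^A\le(2D)^Aw(x).$$

Move each zero of $Q^A$ to the nearest point of $K$ and apply $\chi$. The monic polynomial $R$ with the resulting zeros satisfies $|R(\chi(x))|\le2^{O(n^\alpha)}w(x)$ on $K$.

The function $F=H\circ\chi^{-1}$ is holomorphic on and inside a fixed ellipse $\Gamma$ with foci at the ends of $\chi(K)$. By Cauchy's formula $F=P_0+RS$, where $P_0$ is a polynomial of degree less than $AD$ and

$$S(z)=\frac1{2\pi i}\oint_\Gamma\frac{F(u)\,du}{R(u)(u-z)} .$$

Inside a fixed smaller confocal ellipse, $|S|\le2^{O(n^\alpha)}$. For any constant $C$, Bernstein's theorem gives a real polynomial $S_0$ of degree $O(n^\alpha)$ with $|S-S_0|\le2^{-Cn^\alpha}$ on $\chi(K)$. For large $C$ we can take $P=P_0+RS_0$. □

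**Theorem 6** *Let $f$ be any simple map of rank $k\ge1$. Then $f^n$ is approximated with error $O(2^{-n^{1-1/p}})$ by a sigmoidal neural network with $O(n^{1/2-1/(2p)})$ computation nodes and $O(n^{1-1/p})$ parameters, all of modulus at most $2^{n^{O(1)}}$.*

**Proof.** We first build a *circuit* from linear gates, gates that multiply two numbers, and gates $\max(0,u)$. A bounded number of such gates can clip a value to an interval, take the median of three values, compare integers exactly, or select one of two values according to a bit.

Call a circuit *small* if it has $O(n^{\alpha/2})$ gates and $O(n^\alpha)$ edges, and its constants and values are bounded by $2^{O(n)}$. A bounded number of small circuits combine into a small circuit. Some subcircuits will receive inputs for which they were not designed, in which case their results do not matter. We clip every gate to $[-2^{Cn},2^{Cn}]$, for a large constant $C$, so that the bound on the values holds then too.

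The polynomials of Lemma 5 have small circuits, by the scheme of [14]. With $j=\lceil n^{\alpha/2}\rceil$, compute $z,\dots,z^j$, form $O(j)$ blocks of $j$ terms by linear gates, and combine them by Horner's rule in $z^j$. The coefficients are bounded by $2^{O(n^\alpha)}$, because $P$ is bounded on a fixed interval.

For a fixed point $q$ of $g$ with local coordinate $\phi$, let $U\subseteq I$ be a small interval around $q$ defined by $|\phi|\le\kappa$. Lemma 5 and clipping give two small circuits. The *encoder* maps $x\in U$ to $\phi(x')$ for some $x'\in U$ with $x'\approx x$. The *decoder* maps $\phi(y)$, for $y\in U$, to some $y'\in U$ with $y'\approx y$.

Call a set $K\subseteq I$ *good* if a small circuit computes $g^t(x)+O(\zeta)$ from the inputs $x\in K$ and $t\in\{0,\dots,n\}$. Call a point good if it has a good neighborhood in $I$. A compact set of good points is good, since finitely many circuits can be combined by a fixed piecewise linear partition of unity. We show that all points are good.

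*Preimages of good points.* Let $g(x_0)$ be good. For $x$ near $x_0$, Lemmas 5 and 2(c) let us compute $y'\approx g(x)$. Return $x$ if $t=0$. Otherwise apply the circuit for $g(x_0)$ to $(y',t-1)$. By (4), $x_0$ is good.

*Attracting fixed points.* Encode $x$, apply $G^t$, and decode. If $G(z)=\lambda z$, we obtain $\lambda^t$ from the binary digits of $t$ with $O(\log n)$ gates. If $G(z)=cz^v$ and $\kappa$ is small, then $|G^j(z)|\le2^{-2^j}$, so it suffices to apply $G$ only $\min(t,\lceil\log_2n\rceil)$ times. By (4) these fixed points are good. Hence so are all points outside $E$.

*Repelling fixed points.* Let $q$ have rank $i$ and multiplier $\lambda$, and assume that all points of smaller rank are good. Choose $U$ to contain no other point of rank $i$ or more. Then the compact set

$$K=\{y\in U:|\phi(y)|\ge\kappa/\lambda^3\}$$

is good. Encode $x$ as $z_0=\phi(x')$. Choose constants $\kappa/\lambda<\theta<\theta'<\kappa$ and start with $(z,t')=(z_0,t)$. For $s=\lceil\log_2n\rceil,\dots,1,0$ perform the update

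$$z\leftarrow z+\beta(\lambda^{2^s}-1)z,\qquad t'\leftarrow t'-\beta2^s .$$

Here $\beta$ is the product of two factors. The first is the bit $[t'\ge2^s]$. The second is a piecewise linear function of $\lambda^{2^s}|z|$ that equals $1$ up to $\theta$ and $0$ from $\theta'$ on. The whole run takes $O(\log n)$ gates.

Call the run *exact* if none of the numbers $\lambda^j|z_0|$, $j\ge0$, lies in $(\theta,\theta')$. In an exact run every $\beta$ is $0$ or $1$. The run is then a binary search for the largest $j\le t$ with $\lambda^j|z_0|\le\theta$, and it yields $j=0$ if there is none. It ends with $t'=t-j$ and $z=\phi(y)$, where $y=g^j(x')\in U$.

Decode $z$ to get $y'\approx y$. If $t'=0$, return $y'$. Otherwise $|z|>\theta/\lambda>\kappa/\lambda^2$, so $y'\in K$, and we apply the circuit for $K$ to $(y',t')$. By two applications of (4), an exact run returns $g^t(x)+O(\zeta)$.

Now make three runs with disjoint intervals $(\theta,\theta')$. At most one of the numbers $\lambda^j|z_0|$ lies in $(\kappa/\lambda,\kappa)$, so at least two runs are exact. The median of the three results is therefore $g^t(x)+O(\zeta)$, and $q$ is good. Every point of rank $i$ lands on such a fixed point. By induction on $i$, all of $I$ is good.

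Write $n=tN+n_0$ with $0\le n_0<N$. Compute $g^t(x)$ as above and apply Lemma 5 to $f^{n_0}$. This gives a small circuit for $f^n$ with error $O(\zeta)$.

Finally we replace the gates by sigmoidal nodes, in the manner of Koiran and Sontag [10]. Uniformly in $u$, for $h>0$,

$$\frac{4\sigma(hu)-2}{h}=u+O(h^2|u|^3),\qquad\frac{\sigma(1+hu)+\sigma(1-hu)-2\sigma(1)}{h^2\sigma''(1)}=u^2+O(h^2u^4),$$

and $|u\,\sigma(u/h)-\max(0,u)|\le h$. Products are differences of squares. So each gate is simulated by an affine combination of $O(1)$ nodes, and each edge becomes $O(1)$ edges. A gate of the circuit amplifies errors by at most $2^{O(n)}$. Step sizes $h=2^{-n^{O(1)}}$ therefore keep the total additional error below $\zeta$. □

For $p=2$ the exponents in Theorem 4(i) and Theorem 6 both equal $1/4$. For every $p$ the exponents in Theorem 4(ii) and Theorem 6 agree. We obtain the main result.

**Corollary 7** *For almost every $a$ and every sufficiently small constant error, the following holds.*

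(i) *If $3<r<1+\sqrt6$, the smallest sigmoidal neural network approximating $f_a^n$ has $\Theta(n^{1/4})$ computation nodes. Depth and weights are unrestricted.*

(ii) *Let $r_k<r<r_{k+1}$ and $p=2^k\ge2$. Among networks with weights of modulus at most $2^{2^{n^{1/p}}}$ that approximate $f_a^n$, the least number of parameters is $\Theta(n^{1-1/p})$ and the least number of computation nodes is $\Theta(n^{1/2-1/(2p)})$.*

For $p\ge4$ the words "almost every" cannot be dropped. The exponent for the nodes in (ii) is then at least $3/8$, whereas polynomial maps, including the logistic map itself, admit a smaller one. The balancing in the following proof is the one Smith [17] used for elementary functions.

**Proposition 8** *If a simple map $f$ of rank $k\ge1$ is a polynomial, then $O(n^{1/3}\log^2n)$ computation nodes with weights bounded by $2^{n^{O(1)}}$ suffice to approximate $f^n$ with error $O(2^{-n})$.*

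**Proof.** We repeat the proof of Theorem 6 with $\zeta=2^{-n}$. Each use of Lemma 5 is replaced by an evaluation with error $2^{-Cn}$, for a large constant $C$. The polynomials $g$ and $f^{n_0}$ take $O(1)$ gates. At a fixed point with multiplier $0$ we iterate $g$ itself $O(\log n)$ times.

At any other fixed point, let $\pi$ be whichever of $g$ and its local inverse contracts, and let $\mu<1/2$ be its multiplier. Then

$$\phi(x)=\mu^{-s}\phi(\pi^s(x)),\qquad\phi^{-1}(z)=\pi^{-s}(\phi^{-1}(\mu^sz)).$$

Take $s=\lceil n^{1/3}\rceil$. On the right, $\phi$ and $\phi^{-1}$ are evaluated within $O(2^{-s})$ of $q$ and $0$. So Taylor polynomials of degree $O(n^{2/3})$ give error $2^{-2Cn}$, and they take $O(n^{1/3})$ gates. For small $U$, Newton's method evaluates the local inverse of $g$ with the same error in $O(\log n)$ steps. Each step needs a reciprocal, which takes $O(\log n)$ gates by Newton's method again. The two formulas amplify all these errors by only $2^{O(s)}$. □

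## 5 Conclusions and Open Questions

Chaos is not needed to make iterates hard for sigmoidal networks. An attracting cycle of period two typically forces $\Theta(n^{1/4})$ nodes, although the iterates oscillate only polynomially often. The cost lies in placing the oscillations, and its exponent is determined by how often the preimages of the repelling cycles accumulate on one another.

For $p\ge4$ and completely unrestricted weights, a gap remains between the exponents $1/3-1/(6p)$ and $1/2-1/(2p)$. It is caused solely by the term $(lm)^2$ in the bound of Karpinski and Macintyre. We do not know whether extremely large weights really help.

Our lower bounds hold for almost every map but exhibit none. It would be interesting to have a bound $n^{\Omega(1)}$ for an explicit simple map such as $3.2\,x(1-x)$. By Theorem 6 the exponent for this map cannot exceed $1/4$.

Finally, we have not treated the bifurcation parameters $r_k$ or their limit, the Feigenbaum parameter. At the limit there are infinitely many repelling cycles, but a fixed error appears to resolve only finitely many of them. We conjecture that the exponent there depends on the error, and that for the number of parameters it tends to $1$ as the error tends to $0$.

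## References

[1] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[2] M. Bianchini and F. Scarselli. On the complexity of neural network classifiers: A comparison between shallow and deep architectures. *IEEE Transactions on Neural Networks and Learning Systems*, 25:1553–1565, 2014.

[3] M. Braverman. Parabolic Julia sets are polynomial time computable. *Nonlinearity*, 19:1383–1401, 2006.

[4] K. Bu, Y. Zhang, and Q. Luo. Depth-width trade-offs for neural networks via topological entropy. arXiv:2010.07587, 2020.

[5] V. Chatziafratis, S. G. Nagarajan, I. Panageas, and X. Wang. Depth-width trade-offs for ReLU networks via Sharkovsky's theorem. In *International Conference on Learning Representations*, 2020.

[6] W. A. Coppel. The solution of equations by iteration. *Proceedings of the Cambridge Philosophical Society*, 51:41–43, 1955.

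[7] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

[8] M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *Journal of Computer and System Sciences*, 54:169–176, 1997.

[9] A. G. Khovanskiĭ. *Fewnomials*. American Mathematical Society, 1991.

[10] P. Koiran and E. D. Sontag. Neural networks with quadratic VC dimension. *Journal of Computer and System Sciences*, 54:190–198, 1997.

[11] J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis*, 53:5465–5506, 2021.

[12] W. de Melo and S. van Strien. *One-Dimensional Dynamics*. Springer, 1993.

[13] J. Milnor. *Dynamics in One Complex Variable*. Third edition, Princeton University Press, 2006.

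[14] M. S. Paterson and L. J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM Journal on Computing*, 2:60–66, 1973.

[15] C. Sanford and V. Chatziafratis. Expressivity of neural networks via chaotic itineraries beyond Sharkovsky's theorem. arXiv:2110.10295, 2021.

[16] M. Schmitt. Lower bounds on the complexity of approximating continuous functions by sigmoidal neural networks. In *Advances in Neural Information Processing Systems 12*, pages 328–334. MIT Press, 2000.

[17] D. M. Smith. Efficient multiple-precision evaluation of elementary functions. *Mathematics of Computation*, 52:131–134, 1989.

[18] M. Telgarsky. Benefits of depth in neural networks. In *Conference on Learning Theory*, pages 1517–1539, 2016.

[19] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[20] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.

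[21] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.
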